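# The Depth of Reasoning in Games with Opacity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with opacity condition, a perfectly informed defender must prevent a partially informed intruder from ever being sure that the current position is secret. The intruder's information sets ignore the fact that the defender is trying to win. An intruder who uses this fact has smaller information sets, which leave fewer winning strategies, which make the information sets smaller again. We ask how many levels this reasoning takes to settle, for finite games with one intruder. It may never settle, and we prove that deciding whether it does is EXPTIME-complete. When it does, the worst-case number of levels in games with $n$ positions is $2^{\Theta(2^n)}$. The lower bound uses two observations, one secret and linearly many actions. In the same games, winning at a certain doubly exponential level requires doubly exponential memory, whereas exponential memory always suffices at level zero and in the limit. Finally, it is undecidable whether some level of reasoning lets the intruder identify a given position.

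## 1 Introduction

Games with opacity condition [14, 15] oppose Robert, who observes the play partially, to Gerald, who sees everything. Gerald wins if the set of positions that Robert considers possible is never included in a given set of secrets. Maubert, Pinchinat and Bozzelli [15] proved that the *opacity-guarantee problem*, which asks whether Gerald has a winning strategy, is EXPTIME-complete.

Their Robert considers possible every play that fits his observations, including plays that no winning Gerald would produce. A secret may thus be hidden behind an alternative that nobody should believe. If Robert solves the game himself, he can discard such alternatives. Gerald must then win against this better informed opponent, Robert can anticipate this too, and so on. We obtain a hierarchy of *levels*. Level 0 is the game of [15], and in the limit Gerald must keep the secret although the set of strategies he may use is public.

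Both ends of the hierarchy have been studied. In supervisory control, the analogous iteration is known not to terminate in general, and its limit is computed by other means [9, 10]. To our knowledge, the length of the iteration has not been determined. We call it the *depth* of the game. How deep can a game be, and can one tell whether its depth is finite?

We prove that the largest finite depth of a game with $n$ positions is $2^{\Theta(2^n)}$. In particular, Gerald may resist doubly exponentially many levels and then lose, although there are only $2^n$ information sets. Finiteness of the depth is nevertheless decidable in single exponential time, and is EXPTIME-complete. So are the problems of winning at a level given in binary and of winning at all levels.

The intermediate levels are harder than both ends in two respects. First, Gerald may need doubly exponential memory to win at one of them. Second, it is undecidable whether a given position is disclosed at some level.

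Section 2 defines the hierarchy. Section 3 gives the results on depth, memory and complexity, with the upper bounds first. Section 4 proves the undecidability result. Sections 5 and 6 discuss earlier work and the scope of the bounds, and Section 7 concludes.

## 2 Games with opacity condition and levels of reasoning

A *game with opacity condition* over finite sets $\Sigma$ of actions and $\Gamma$ of observations is a tuple $A=(V,\Delta,\mathrm{obs},v_0,S)$. Here $V$ is a set of $n$ positions, $\Delta:V\times\Sigma\to2^V\setminus\{\emptyset\}$ gives the moves, $\mathrm{obs}:V\to\Gamma$ gives the observations, $v_0$ is the initial position, and $S\subseteq V$ is the set of secrets. In position $v$, Robert picks an action $a$, Gerald picks $v'\in\Delta(v,a)$, and Robert sees $\mathrm{obs}(v')$. A strategy of Gerald may depend on the whole past.

The model of [15] also restricts the actions available at each observation. We make every unavailable action a synonym of an available one. This only duplicates histories and affects none of the quantities below.

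A *history* is a word over $E=\Sigma\times\Gamma$. For $e=(a,\gamma)$ and $J\subseteq V$, let $\Delta_e(J)=\Delta(J,a)\cap\mathrm{obs}^{-1}(\gamma)$. A *configuration* is a pair $(h,v)\in E^*\times V$. Its *$a$-successors* are the configurations $(h(a,\mathrm{obs}(v')),v')$ with $v'\in\Delta(v,a)$, and it is a *predecessor* of each of them. A play is an infinite path of configurations from the *root* $(\varepsilon,v_0)$. A strategy of Gerald *visits* the configurations that occur in the plays it induces.

For a set $\mathcal B$ of strategies of Gerald, let
$$I_{\mathcal B}(h)=\{v\mid\text{some strategy in }\mathcal B\text{ visits }(h,v)\}.$$
This is Robert's information set if he assumes that Gerald plays in $\mathcal B$. A strategy *wins against the assumption $\mathcal B$* if $I_{\mathcal B}(h)\not\subseteq S$ for every $(h,v)$ it visits.

**Definition 1.** Let $\mathcal B_0$ be the set of all strategies of Gerald, and let $\mathcal B_{k+1}$ be the set of those that win against the assumption $\mathcal B_k$. We write $I_k=I_{\mathcal B_k}$. The members of $\mathcal B_{k+1}$ are called *$k$-winning*, and Gerald *wins at level $k$* if there is one. The *depth* $d(A)$ is the least $k$ with $I_k=I_{k+1}$, or $\infty$ if there is none.

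The 0-winning strategies are the winning strategies of [15]. By monotonicity, the sequences $\mathcal B_k$ and $I_k(h)$ are decreasing. Since $I_k$ determines $I_{k+1}$, the information sets are constant from level $d(A)$ on.

**Remark 1.** It does not matter that an empty information set counts as a loss. A strategy is $k$-winning if, and only if, it visits no $(h,v)$ with $\emptyset\ne I_j(h)\subseteq S$ for some $j\le k$. This follows by induction on $j$, because $I_j$ is nonempty along the plays of any strategy in $\mathcal B_j$.

**Example 1.** From $v_0$, Gerald moves to one of two indistinguishable positions $u$ and $u'$, of which only $u'$ is secret. From $u'$ the play goes to a non-secret sink. From $u$ it goes to a secret sink that has its own observation. Moving to $u'$ is the only way to win at level 0. A Robert of level 1 knows this, so his information set after one round is $\{u'\}$, and Gerald loses at level 1.

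We describe the whole hierarchy by a single function. Throughout, $\max\emptyset=0$.

**Definition 2.** The *rank* $r(h,v)\in\mathbb N\cup\{\infty\}$ is the number of levels $k$ with $v\in I_k(h)$. Thus $v\in I_k(h)$ if, and only if, $r(h,v)>k$. A *ranking* is a map $f$ from configurations to $\mathbb N\cup\{\infty\}$ such that:

- **(R1)** $f(c)\le\max\{f(c')\mid c'\text{ is a predecessor of }c\}$, unless $c$ is the root;
- **(R2)** $f(c)\le\max\{f(c')\mid c'\text{ is an }a\text{-successor of }c\}$, for every action $a$;
- **(R3)** $f(h,v)\le1+\max\{f(h,u)\mid u\notin S\}$.

**Lemma 1.** *The rank $r$ is the greatest ranking. A strategy is $k$-winning if, and only if, it only visits configurations of rank at least $k+2$.*

**Proof.** Call a set $X$ of configurations *playable* if each member other than the root has a predecessor in $X$, and each member has an $a$-successor in $X$ for every $a$. The configurations visited by a set of strategies form a playable set. Conversely, each member of a playable set $X$ is visited by a strategy that never leaves $X$. This strategy follows a path in $X$ to that member as long as Robert's actions allow, and otherwise picks any successor in $X$.

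Each set $\{r>k\}$ is therefore playable, which gives (R1) and (R2) for $r$. If $v\in I_{k+1}(h)$ then $I_k(h)\not\subseteq S$, which gives (R3).

Let $f$ be a ranking. Each set $\{f>k\}$ is playable, so $\{f>0\}\subseteq\{r>0\}$. Assume $\{f>k\}\subseteq\{r>k\}$. By (R3), $I_k(h)\not\subseteq S$ whenever $f(h,v)>k+1$. Hence every strategy that stays in $\{f>k+1\}$ is $k$-winning, and $\{f>k+1\}\subseteq\{r>k+1\}$. Thus $f\le r$.

With $f=r$, this argument also gives the "if" part of the second claim. The "only if" part is the definition of $I_{k+1}$. ∎

Write $r(A)$ for the rank of the root. By (R1), it bounds all ranks.

**Corollary 2.**

1. *Gerald wins at level $k$ if, and only if, $r(A)\ge k+2$.*
2. *The depth is the supremum of the finite ranks. In particular, $d(A)=r(A)$ if $r(A)$ is finite.*
3. *Gerald wins at all levels if, and only if, there is a nonempty set $\mathcal B$ of strategies that all win against the assumption $\mathcal B$.*

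**Proof.** Items 1 and 2 restate the definitions. For item 3, such a set $\mathcal B$ is included in every $\mathcal B_k$, by induction. Conversely, if $r(A)=\infty$, then $\{r=\infty\}$ is nonempty and playable. By (R3), the strategies that stay in it form a suitable $\mathcal B$. ∎

## 3 Depth, memory and guarantee problems

We consider three decision problems.

**Definition 3.** Given a game $A$, the *finite-depth problem* asks whether $d(A)<\infty$. The *limit-guarantee problem* asks whether Gerald wins at all levels. The *level-guarantee problem* also takes $k$ in binary, and asks whether Gerald wins at level $k$.

A strategy has *memory $\mu$* if it is computed by a deterministic transducer with $\mu$ states, which in each round reads the current position and Robert's action and outputs the next position. This section establishes the following three theorems.

**Theorem 3.** *A game with $n$ positions and finite depth has depth at most $2^{2^n+O(n\log n)}$. If Gerald fails to win at some level, the depth is less than $2^{2^n}$. Conversely, for each $n\ge18$ there is a game $A_n$ with $n$ positions, two observations, one secret and $O(n)$ actions such that*
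$$d(A_n)=r(A_n)=2^{2^{n-17}-1}.$$

**Theorem 4.** *If Gerald wins at all levels, a single strategy with memory $2^n$ does so. If he wins at level $k$, memory $\min\{(k+3)^n,2^{n2^n}\}$ suffices. In $A_n$ he wins at level $d(A_n)-2$, and this requires memory at least $d(A_n)/(2n)$.*

**Theorem 5.** *The finite-depth, limit-guarantee and level-guarantee problems are EXPTIME-complete.*

### 3.1 Power-set constructions and upper bounds

**A given level.** Applying the power-set construction of [15] once per level would give a tower of exponentials. We use instead that the sets $I_0(h),I_1(h),\dots$ form a chain.

Let $K=k+2$. For a vector $f\in\{0,\dots,K\}^V$, put $(T_ef)(v')=\max\{f(v)\mid v'\in\Delta_e(\{v\})\}$. A family $\mathcal G$ of vectors is *closed* if every $f\in\mathcal G$ satisfies two conditions:

- $\max f\le1+\max f(V\setminus S)$;
- for all $v$ and $a$, there are $v'\in\Delta(v,a)$ and $g\in\mathcal G$ with $g\le T_{(a,\mathrm{obs}(v'))}f$ and $g(v')\ge f(v)$.

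Let $\mathcal G$ be the greatest closed family. It is computed by successive deletions, in time polynomial in $|A|$ and $(K+1)^n$. It contains the zero vector and is closed under pointwise maxima, since adding these to a closed family keeps it closed. Let $f_\varepsilon$ be its greatest member that vanishes outside $v_0$, and let $f_{he}$ be its greatest member below $T_ef_h$.

**Lemma 6.** *For all $h$ and $v$, $f_h(v)=\min(r(h,v),K)$.*

**Proof.** The map $(h,v)\mapsto f_h(v)$ is a ranking, so it is at most $r$. The vectors $\min(r(h,\cdot),K)$ form a closed family, so they belong to $\mathcal G$. By (R1) and induction on $h$, they are at most $f_h$. ∎

The level-guarantee problem is thus in EXPTIME. If $f_\varepsilon(v_0)=K$, Gerald wins at level $k$ by storing $f_h$ and always moving to a successor of value $K$. This takes memory $(k+3)^n$.

**The limit.** A family $\mathcal F\subseteq2^V$ *supports* a set $J$ if $J$ is empty, or if both of the following hold:

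- $J\not\subseteq S$;
- for all $v\in J$ and $a\in\Sigma$, there are $v'\in\Delta(v,a)$ and $J'\in\mathcal F$ with $v'\in J'\subseteq\Delta_{(a,\mathrm{obs}(v'))}(J)$.

Starting from $2^V$, delete one at a time sets that the current family does not support, as long as possible. Let $F_1,\dots,F_L$ be the deleted sets, in order. They are nonempty, so $L<2^n$. The remaining sets are called *stable*.

The stable sets form the greatest family that supports all its members, and hence are closed under unions. Let $\ker J$ be the greatest stable subset of $J$. The map $\ker$ is monotone and computable in exponential time. By definition it has the following property.

**(K)** If $v\in\ker J$, then $J\not\subseteq S$, and for every $a$ some $v'\in\Delta(v,a)$ belongs to $\ker\Delta_{(a,\mathrm{obs}(v'))}(J)$.

The next lemma is the source of the double exponential. Put $D=2^{2^n}$.

**Lemma 7.** *For every history $h$, the set $I_k(h)$ is unstable for fewer than $D$ values of $k$.*

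**Proof.** We show by induction on $i$ that, for every $h$, we have $I_k(h)=F_i$ for at most $2^{i-1}$ values of $k$. Summing gives the bound $2^L-1<D$. These values form an interval, so suppose that $I_j(h)=F_i$ for $k\le j\le k+\ell$.

If $F_i\subseteq S$, then $I_{k+1}(h)=\emptyset$ by (R3), so $\ell=0$.

Otherwise, $F_i$ was deleted because the second condition failed for some $v\in F_i$ and some $a$. By (R2), $(h,v)$ has an $a$-successor $(he,v')$ of rank greater than $k+\ell$. By (R1),
$$v'\in I_j(he)\subseteq\Delta_e(F_i)\qquad\text{for }k\le j\le k+\ell.$$
So all these sets $I_j(he)$ were deleted before $F_i$. The induction hypothesis at $he$ gives $\ell+1\le\sum_{i'<i}2^{i'-1}<2^{i-1}$. ∎

Suppose that $\{v_0\}$ is unstable. Lemma 7 for $h=\varepsilon$ gives $d(A)=r(A)<D$. Any level $k$ at which Gerald wins then satisfies $k+3\le D$, so memory $D^n=2^{n2^n}$ suffices.

For the rest of Section 3.1, assume that $\{v_0\}$ is stable. Put
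$$Z(\varepsilon)=\{v_0\},\qquad Z(he)=\ker\Delta_e(Z(h)).$$
By (K), the map equal to $\infty$ when $v\in Z(h)$ and to $0$ elsewhere is a ranking. Conversely, $\{v\mid r(h,v)=\infty\}$ equals $I_k(h)$ for all large $k$, so it is stable by Lemma 7. By (R1) and induction on $h$, it is included in $Z(h)$. Hence
$$r(h,v)=\infty\iff v\in Z(h).$$
So Gerald wins at all levels by storing $Z(h)$ and staying inside it. This completes the upper bounds of Theorem 4. It also shows that the limit-guarantee problem asks whether $\{v_0\}$ is stable, and so is in EXPTIME.

**Finite depth.** It remains to decide whether the finite ranks are bounded. We first accelerate the hierarchy, so that one step absorbs the long computations of Lemma 7. Let $J_k(\varepsilon)=\{v_0\}$ for all $k$, let $J_0=I_0$, and let
$$J_{k+1}(he)=\Delta_e(J_{k+1}(h))\cap\ker\Delta_e(J_k(h)).$$
By induction on $h$, the sets $J_k(h)$ decrease with $k$. Let $s(h,v)$ be the number of $k$ with $v\in J_k(h)$.

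**Lemma 8.** $s\le r\le D\cdot s$.

**Proof.** We have $\ker\Delta_e(J_k(h))\subseteq J_k(he)$. This is clear for $k=0$, and follows from $J_k(h)\subseteq J_{k-1}(h)$ for $k\ge1$. The left-hand side is stable and contains $J_{k+1}(he)$. As $\{v_0\}$ is stable too, we get $J_{k+1}(h)\subseteq\ker J_k(h)$ for every history $h$.

Let $v\in J_{k+1}(h)$. By (K), $J_k(h)\not\subseteq S$, which gives (R3) for $s$. Also by (K), for each $a$ there is an $a$-successor $(he,v')$ of $(h,v)$ with $v'\in\ker\Delta_e(J_k(h))$, and then $v'\in J_{k+1}(he)$. Since $J_0$ is closed under successors, (R2) follows. Condition (R1) is immediate. So $s$ is a ranking, and $s\le r$.

For the other inequality we prove $I_{kD}(h)\subseteq J_k(h)$, by induction on $k$ and then on $h$. The cases $k=0$ and $h=\varepsilon$ are trivial. By (R1),
$$I_{(k+1)D}(he)\subseteq\Delta_e(I_{(k+1)D}(h))\subseteq\Delta_e(J_{k+1}(h)).$$
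By Lemma 7, $I_j(he)$ is stable for some $j$ with $kD\le j<(k+1)D$. Moreover,
$$I_{(k+1)D}(he)\subseteq I_j(he)\subseteq\Delta_e(I_{kD}(h))\subseteq\Delta_e(J_k(h)).$$
Hence $I_{(k+1)D}(he)$ is also included in $\ker\Delta_e(J_k(h))$. ∎

The function $s$ obeys a recurrence whose increments are 0 or 1. An *$e$-reason* for $v$ is a pair $(Y,c)$, with $Y\subseteq V$, such that

- $c=0$ and $v\notin\Delta_e(V\setminus Y)$, or
- $c=1$ and $v\notin\ker\Delta_e(V\setminus Y)$.

By monotonicity of $\Delta_e$ and $\ker$, we have $v\notin J_k(he)$ if, and only if, $v$ has an $e$-reason $(Y,c)$ with $c\le k$ and $Y\cap J_{k-c}(h)=\emptyset$. Therefore
$$s(he,v)=\min\Big\{c+\max_{u\in Y}s(h,u)\ \Big|\ (Y,c)\text{ is an }e\text{-reason for }v\Big\}.\tag{1}$$

We now adapt Bojańczyk's game for limitedness [4]. Two players, Asker and Explainer, build a history together with a layered graph whose layers are copies of $V$. After history $h$, Asker picks $e\in E$. For each $v\notin Z(he)$, Explainer then picks an $e$-reason $(Y,c)$ with $Y\cap Z(h)=\emptyset$. One such reason is $(V\setminus Z(h),1)$. Her choice draws an edge of weight $c$ from each $u\in Y$ in the old layer to $v$ in the new one. She wins if no path, from any layer, has infinitely many edges of weight 1.

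A nondeterministic Büchi automaton with $2n+1$ states guesses such a path. By [18], a Büchi automaton with $m$ states has an equivalent deterministic parity automaton with at most $2m^mm!$ states and $2m$ priorities. Taking the product with the sets $Z(h)$ gives a parity game of exponential size with $O(n)$ priorities, in which Asker has $H=2^{O(n\log n)}$ positions. Parity games are positionally determined, and a game of size $G$ with $p$ priorities is solved in time $G^{O(p)}$ [20].

**Lemma 9.** *If the finite values of $s$ are bounded, Explainer wins. If Explainer wins, they are at most $nH+1$.*

**Proof.** By Lemma 8, $s(h,v)$ is finite exactly when $v\notin Z(h)$. Suppose that the finite values are bounded. Explainer picks reasons that attain the minimum in (1). They avoid $Z(h)$, because this minimum is finite. Along an edge of weight $c$, the value of $s$ grows by at least $c$, so she wins.

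Conversely, fix a positional winning strategy for Explainer. Suppose that in one of its plays some path has more than $nH$ edges of weight 1. Two of these edges leave the same element of $V$, in rounds that start from the same position of the parity game. Asker can repeat forever the letters played from the first of these rounds up to the second. This creates a path with infinitely many edges of weight 1, a contradiction.

So all paths have weight at most $nH$. Let Asker play $h$, and let $v\notin Z(h)$. By (1) and induction on $h$, $s(h,v)$ is at most one plus the largest weight of a path ending at $v$ in the last layer. The extra unit accounts for reasons $(\emptyset,1)$. ∎

By Corollary 2 and Lemmas 8 and 9, the depth is finite if, and only if, Explainer wins. It is then at most $D(nH+1)=2^{2^n+O(n\log n)}$. All upper bounds of Theorems 3, 4 and 5 are proved.

### 3.2 Networks and lower bounds

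Our constructions share one gadget, by which a position outlives a chosen set of positions by at most one level.

A *network* is a possibly incomplete nondeterministic automaton $(Q,B,\delta,Q_0)$, with alphabet $B$ and initial set $Q_0\ne\emptyset$, together with a set of *dependencies* $q\Leftarrow Y$, where $Y\subseteq Q$ and $q\in Q\setminus Y$.

Its game has positions $Q\cup\{\mathit{init},\mathit{sec},\mathit{cov},\mathit{out}\}$ and starts in $\mathit{init}$. The only secret is $\mathit{sec}$. The position $\mathit{out}$ has its own observation, and all others have observation $\gamma$. The actions are the letters and the dependencies. The moves are as follows.

- From $\mathit{init}$, every action leads to $Q_0$.
- A letter $b$ leads from $q\in Q$ to $\delta(q,b)$, or to $\mathit{out}$ if this set is empty.
- A dependency $q\Leftarrow Y$ leads from $q$ to $\mathit{sec}$, from $Y$ to $\mathit{cov}$, and from the rest of $Q$ to $\mathit{out}$.
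- From $\mathit{sec}$, $\mathit{cov}$ and $\mathit{out}$, every action leads to $\mathit{out}$.

A vector $f:Q\to\mathbb N\cup\{\infty\}$ is *legal* if $f(q)\le1+\max f(Y)$ for each dependency $q\Leftarrow Y$. We write $f\to_bg$ if:

- **(N1)** $g(q')\le\max\{f(q)\mid q'\in\delta(q,b)\}$ for all $q'$;
- **(N2)** $f(q)\le\max g(\delta(q,b))$ whenever $\delta(q,b)\ne\emptyset$.

A *valuation* is a family $(f_w)_{w\in B^*}$ of legal vectors such that $f_\varepsilon$ vanishes outside $Q_0$ and $f_w\to_bf_{wb}$ for all $w$ and $b$. For any first action $a$ and any $w=b_1\cdots b_i$, let $h_w=(a,\gamma)(b_1,\gamma)\cdots(b_i,\gamma)$ and $r_w(q)=r(h_w,q)$.

**Lemma 10.** *The family $(r_w)$ is the greatest valuation, and the root has rank $\max r_\varepsilon$.*

**Proof.** The position $\mathit{init}$ has rank 0 except at the root. So (N1), (N2) and the condition on $Q_0$ follow from (R1) and (R2).

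Let $d$ be a dependency $q\Leftarrow Y$, and let $h'=h_w(d,\gamma)$. By (R1), the only non-secret position that can have positive rank at $h'$ is $\mathit{cov}$. Applying (R2), (R3) and (R1) in turn gives
$$r_w(q)\le r(h',\mathit{sec})\le1+r(h',\mathit{cov})\le1+\max r_w(Y).$$
So $(r_w)$ is a valuation. The rank of the root is given by (R1) and (R2).

Conversely, take a valuation $(f_w)$. Give the root the value $\max f_\varepsilon$, and give $(h_w,q)$ the value $f_w(q)$, for every first action. Give 0 to the other configurations with position in $Q\cup\{\mathit{init}\}$. By induction on the history, give each remaining configuration the largest value of its predecessors. Conditions (R1) and (R2) hold by construction. Condition (R3) matters only at $\mathit{sec}$, where it follows from legality. We obtain a ranking, so $f_w\le r_w$. ∎

**Example 2.** Take states $z,x,x^+$, the initial set $\{z,x^+\}$ and the dependency $x^+\Leftarrow\{x\}$. There is one letter $b$, with transitions $z\to z$, $z\to x^+$ and $x^+\to x$. At $b^i$, the greatest valuation gives $z,x,x^+$ the values $\infty,i,i+1$. In the resulting game $A_\infty$, Gerald wins at all levels and the depth is infinite.

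**The game $A_n$.** Let
$$m=n-17,\qquad N=2^m-1,\qquad K=2^N,\qquad M=K-1.$$
As in [15], we store data in information sets. Here they hold a counter, and ranks serve as registers. Robert dictates two numbers of $N$ bits, and Gerald must then tell whether their sum is above or below $M$.

The counter uses states $C=\{c_0,\dots,c_{m-1}\}$. A set $U\subseteq C$ has value $\mathrm{val}\,U=\sum_{c_i\in U}2^i$. For $0\le j<m$, let
$$\theta_j(c_i)=\begin{cases}\{c_i\}&\text{if }i>j,\\ \{c_0,\dots,c_{j-1}\}&\text{if }i=j,\\ C&\text{if }i<j,\end{cases}$$
and extend $\theta_j$ to sets by union. If $j$ is the least index in $U$, we call $j$ *correct*, and then $\mathrm{val}\,\theta_j(U)=\mathrm{val}\,U-1$. In every other case $\theta_j(U)$ is $U$ or $C$.

The other states are a source $z$, a flag $\varphi$, registers $x,x^+,y,y^+$, wires $p_0,p_1,p_2$, and *terminal* states $x_1,x_2,y_1,y_2$. The initial set is $C\cup\{z,\varphi,x^+,y^+\}$. The dependencies are
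$$p_2\Leftarrow\{p_0\}\cup C,\qquad x_2\Leftarrow\{x_1\},\qquad y_2\Leftarrow\{y_1\}.$$

The table lists all transitions. The symbol $*$ stands for every non-terminal state, and $(u,u')$ ranges over the four *pairs* $(x,x^+)$, $(y,y^+)$, $(p_0,p_1)$ and $(p_1,p_2)$.

| Letter | Transitions |
|---|---|
| $\mathsf{call}_{u,u',j}$ | $u\to p_0$; $u'\to p_2$; $z\to z,p_1,x,x^+,y,y^+$; $c_i\to\theta_j(c_i)$ |
| $\mathsf{add}_{x,j}$ | $x^+\to x$; $y\to y$; $\varphi\to\varphi$; $z\to x^+,y^+$; $c_i\to\theta_j(c_i)$; $*\to z$ |
| $\mathsf{add}_{y,j}$ | $y^+\to y$; $x\to x$; $\varphi\to\varphi$; $z\to x^+,y^+$; $c_i\to\theta_j(c_i)$; $*\to z$ |
| $\mathsf{again}$ | $x\to x$; $y\to y$; $c_i\to x$; $z\to x^+,y^+,c_0,\dots,c_{m-1}$; $*\to z$ |
| $\mathsf{end}$ | $x\to x_1$; $\varphi\to x_1$; $c_i\to x_1$; $y\to y_1$; $*\to x_2,y_2$ |

The game $A_n$ of this network has $m+17=n$ positions and $6m+5$ actions.

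**Lemma 11.** $r(A_n)\ge K$.

**Proof.** Put $\lambda(U)=2^{\mathrm{val}\,U}$ and $\eta(U)=\lceil\lambda(U)/2\rceil$. For every $j$,
$$\lambda(\theta_j(U))\ge\eta(U)\ge\lambda(U)/2.\tag{2}$$
Call a vector $f:Q\to\{0,\dots,K\}$ *regular*, with parameters $U\subseteq C$ and $\iota\in\{0,1\}$, if:

1. $f$ equals $K$ on $U\cup\{z\}$, equals $\iota K$ on $\varphi$, and vanishes on $C\setminus U$ and on the terminal states;
2. $f(x^+)=\min(K,f(x)+\eta(U))$, and likewise for $y$;
3. $f(p_1)-f(p_0)\le\eta(U)$, $f(p_2)-f(p_1)\le\eta(U)$ and $f(p_2)-f(p_0)\le\lambda(U)$;
4. $\max(f(x),f(y))=K$, or $f(x)+f(y)+\lambda(U)-1+\iota M\ge2M$.

Regular vectors are legal: for the dependency of $p_2$, either $U\ne\emptyset$ or $\lambda(U)=1$.

Let $f_\varepsilon$ be the regular vector with $U=C$, $\iota=1$ and value 0 on $x$, $y$ and the wires. It vanishes outside the initial set. Given a regular $f$ and a letter $b$, we define $g$ with $f\to_bg$. In the first three cases $g$ is regular, with parameters $U'$ and $\iota'$, and the values not listed are fixed by conditions 1 and 2.

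*Case $\mathsf{call}_{u,u',j}$.* Take $U'=\theta_j(U)$, $\iota'=0$, $g(x)=g(y)=K$, and
$$g(p_0)=f(u),\qquad g(p_1)=\min(K,f(u)+\eta(U')),\qquad g(p_2)=f(u').$$
Condition 3 holds because $f(u')-f(u)\le\eta(U)\le\lambda(U')\le2\eta(U')$.

*Case $\mathsf{add}_{x,j}$, and symmetrically $\mathsf{add}_{y,j}$.* Take $U'=\theta_j(U)$, $\iota'=\iota$, $g(x)=f(x^+)$, $g(y)=f(y)$, and 0 on the wires. Either $g(x)=K$, or $x$ gains $\eta(U)$. By (2), $\lambda$ loses at most $\eta(U)$. So condition 4 is preserved.

*Case $\mathsf{again}$.* Take $U'=C$, $\iota'=0$, $g(y)=f(y)$, and 0 on the wires. Take $g(x)=K$ if $U\ne\emptyset$, and $g(x)=f(x)$ otherwise. Condition 4 is preserved because $\lambda(\emptyset)-1=0$ and $\lambda(C)-1=M$.

*Case $\mathsf{end}$.* Take $g(x_1)=K$ if $U\neq\emptyset$ or $\iota=1$, and $g(x_1)=f(x)$ otherwise. Take $g(y_1)=f(y)$, $g(x_2)=\min(K,g(x_1)+1)$, $g(y_2)=\min(K,g(y_1)+1)$, and 0 elsewhere. This vector is legal. Condition 4 gives $\max(g(x_1),g(y_1))\ge M$, so $\max(g(x_2),g(y_2))=K$. Terminal states have no transitions, so we continue with zero vectors.

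In each case (N1) is read off the table, using $f(z)=K$. For (N2) under a call, the states $u$, $u'$, $z$ and those of $U$ pass their value to a successor whenever they have one. All other states have value 0 or no transition. Under the other letters, every non-terminal state has a successor of value $K$. We have built a valuation, and Lemma 10 concludes. ∎

For the converse, let $U(w)=\delta(Q_0,w)\cap C$. By (N1), $r_w$ vanishes outside $\delta(Q_0,w)$. The next lemma shows that each unit of the counter doubles the possible delay between two states.

**Lemma 12.** *Let $w\in B^*$ and $\ell=\mathrm{val}\,U(w)$. Then $r_w(p_2)\le r_w(p_0)+2^\ell$. If $\ell\ge1$, then also $r_w(u')\le r_w(u)+2^{\ell-1}$ for each of the four pairs.*

**Proof.** We use induction on $\ell$. For $\ell=0$, the claim follows from the dependency of $p_2$. For $\ell\ge1$, let $b=\mathsf{call}_{u,u',j}$ with $j$ correct. By (N2), the induction hypothesis and (N1),
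$$r_w(u')\le r_{wb}(p_2)\le r_{wb}(p_0)+2^{\ell-1}\le r_w(u)+2^{\ell-1}.$$
Combining the pairs $(p_0,p_1)$ and $(p_1,p_2)$ gives the first inequality. ∎

For $0\le i\le M$, let $\pi(i)$ be the following word of $N$ letters, which takes the counter from $N$ down to 0. At counter value $\ell$, it uses $\mathsf{add}_{x,j}$ if the digit of $2^{\ell-1}$ in $i$ is 1, and $\mathsf{add}_{y,j}$ otherwise, always with $j$ correct. By (N1) and Lemma 12, this word raises the rank of $x$ by at most $i$, and that of $y$ by at most $M-i$.

Consider $w=\pi(i)\cdot\mathsf{again}\cdot\pi(i')\cdot\mathsf{end}$. The ranks of $x$ and $y$ start at 0. The counter is empty before $\mathsf{again}$ and before $\mathsf{end}$, and $\varphi$ is unreachable after $\mathsf{again}$. Hence
$$r_w(x_1),\,r_w(x_2)\le i+i'+1,\qquad r_w(y_1),\,r_w(y_2)\le2M-i-i'+1.\tag{3}$$
Because of the transitions from $*$, Gerald cannot reach $\mathit{out}$ along $w$, and he ends in a terminal state.

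Taking $i+i'=M$, inequalities (3) and (N2) give $r(A_n)\le K$. So $d(A_n)=r(A_n)=K$, which completes the proof of Theorem 3.

Gerald therefore wins at level $K-2$. By Lemma 1, a $(K-2)$-winning strategy only visits ranks at least $M+1$. By (3), it ends in $\{y_1,y_2\}$ if $i+i'<M$, and in $\{x_1,x_2\}$ if $i+i'>M$.

Fix Robert's first action, and let $i_1<i_2\le M$ be even. Suppose that $\pi(i_1)$ and $\pi(i_2)$ lead to the same memory state and the same position. The continuation $\mathsf{again}\cdot\pi(M-1-i_1)\cdot\mathsf{end}$ then gives the same final position in both plays. But one sum is below $M$ and the other is above, a contradiction. So there are at least $K/2$ pairs of a memory state and a position, which completes the proof of Theorem 4.

**Hardness.** We reduce from the opacity-guarantee problem, which is EXPTIME-hard [15]. Given $A$, we build a game $A^+$ in which higher levels teach Robert nothing about $A$.

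The game $A^+$ contains a *real* copy and a *ghost* copy of $A$, both with the observations and secrets of $A$. From each ghost position, under each action, Gerald may also move to a non-secret sink with a fresh observation. From a new non-secret initial position, he chooses between a non-secret position $u$ and a secret position $u'$, which share a fresh observation. Every action then leads from $u$ to the real $v_0$, and from $u'$ to the ghost $v_0$.

Suppose that Gerald has no winning strategy in $A$. Then no 0-winning strategy of $A^+$ moves to $u$, since its continuation in the real copy would win $A$. So after one round $I_1$ is included in $\{u'\}$. Gerald does not win at level 1, and $r(A^+)\le2$.

Suppose that $\beta$ wins $A$. Give the value $\infty$ to the following configurations, and 0 to all others:

- the root, and $u$ and $u'$ after the first round;
- after the two opening rounds and a history $h$ that occurs under $\beta$, the real copies of the positions that $\beta$ visits at $h$, and the ghost copies of all of $I_0(h)$;
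- the sink, whenever one of its predecessors has value $\infty$.

Condition (R1) is clear. For (R2), real positions follow $\beta$ and ghosts use the sink. Condition (R3) holds because $u$ accompanies $u'$, and because $I_0(h)\not\subseteq S$ along $\beta$. Hence $r(A^+)=\infty$. This proves hardness of the limit-guarantee and level-guarantee problems.

For the finite-depth problem, give $A^+$ and the game $A_\infty$ of Example 2 the same actions, at least two, by adding synonyms. Make their observations disjoint. Add a non-secret initial position, from which one action enters $A^+$ and the others enter $A_\infty$. A ranking of this game restricts to a ranking of each component.

If $r(A^+)\le2$, then the new root has rank at most 2 by (R2), and the depth is finite. If $r(A^+)=\infty$, the greatest rankings of the components combine into a ranking with value $\infty$ at the root. The ranks of $A_\infty$ then reappear unchanged, and the depth is infinite. As EXPTIME is closed under complement, Theorem 5 is proved.

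## 4 Disclosure at some level

By protecting $S$, Gerald may give away something else. We consider the simplest such question.

**Definition 4.** Given a game and a position $t$, the *disclosure problem* asks whether $I_k(h)=\{t\}$ for some level $k$ and some history $h$.

For a given $k$, Lemma 6 reduces this to reachability in a finite automaton. By Theorem 3, the problem is therefore decidable for games of finite depth. In general it is not.

**Theorem 13.** *The disclosure problem is undecidable, even for games with two observations and one secret in which Gerald wins at all levels.*

A *max-plus automaton* $\mathcal M$ is a nondeterministic finite automaton whose transitions have weights in $\mathbb N$. The value $\mathcal M(w)$ is the largest total weight of an accepting run on $w$, or $-\infty$ if there is none. Krob [12] proved that it is undecidable whether two such automata define the same function. It is thus undecidable whether $\mathcal M_1(w)>\mathcal M_2(w)$ for some $w$.

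**Proof.** Let $P$ be the disjoint union of the state sets of $\mathcal M_1$ and $\mathcal M_2$, and let $W$ bound the weights. We may assume that no transition enters the set $P_0$ of initial states.

We build a network with states $z_R$ for $R\subseteq P$, states $(p,i)$ for $p\in P$ and $0\le i\le W$, and two states $t_1,t_2$. Put $F(R)=\{z_R\}\cup(R\times\{1,\dots,W\})$. The initial set is $F(P_0)\cup(P_0\times\{0\})$. The transitions are as follows.

- A letter $b$ leads from $z_R$ to $F(R')$, where $R'$ is the set of $b$-successors of $R$.
- A letter $b$ leads from $(p,i)$ to $(p',0)$ if there is a $b$-transition of weight $i$ from $p$ to $p'$.
- A new letter $\#$ leads from $(p,0)$ to $t_j$ if $p$ is an accepting state of $\mathcal M_j$.

The dependencies are $(p,i)\Leftarrow\{(p,i-1)\}$ for $i\ge1$, and $(p,0)\Leftarrow\emptyset$ for $p\in P_0$.

For a word $w$ without $\#$, let $R(w)$ be the set of states reached on $w$, and let $\omega(w,p)$ be the largest weight of a run on $w$ from $P_0$ to $p$. We claim that the nonzero entries of the greatest valuation are
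$$\begin{aligned}r_w(z_{R(w)})&=\infty,\\ r_w(p,i)&=1+\omega(w,p)+i&&\text{for }p\in R(w),\\ r_{w\#}(t_j)&=1+\mathcal M_j(w)&&\text{if }\mathcal M_j(w)\ne-\infty.\end{aligned}$$
These vectors are legal. They satisfy (N1) and (N2), because the value of $(p',0)$ or $t_j$ after a letter is exactly the maximum over its predecessors, while the other states are fed by a source of value $\infty$.

No valuation is larger, by induction on the word. Condition (N1) gives 0 to unreachable states, and bounds $(p',0)$ and $t_j$ after each letter. The dependencies bound $(p,0)$ at the empty word, and $(p,i)$ for $i\ge1$. This proves the claim.

By Lemma 10, the root has infinite rank. The position $t_1$ has positive rank only at histories $h_{w\#}$, where the information sets are included in $\{t_1,t_2\}$. So some $I_k(h)$ equals $\{t_1\}$ if, and only if, $r_{w\#}(t_1)>r_{w\#}(t_2)$ for some $w$. This says that $\mathcal M_1(w)>\mathcal M_2(w)$. ∎

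## 5 Related work

The two ends of our hierarchy are close to the *uninformed* and *informed* semantics of knowledge, in which the observer respectively ignores or knows the strategy in use [5, 13]. Our limit has a public set of strategies in place of a single one. Iterated elimination of strategies is classical in game theory, notably in extensive-form rationalizability [17] and level-$k$ reasoning [16]. The particular feature of opacity games is that each round of elimination changes the winning condition itself.

The closest work is in the control of discrete-event systems. Badouel et al. [1] study the greatest sublanguage that is opaque to several observers. Dubreil, Darondeau and Marchand [9, 10] show that alternately enforcing opacity and controllability need not terminate, and they compute the limit under assumptions on the alphabets. Example 2 and our sets $Z(h)$ are counterparts of these two facts in the model of [15], and we do not claim those ideas. What we add is the decision of termination, the tight number of iterations, and the results on intermediate levels. Cui et al. [8] still list the lack of convergence guarantees as a drawback of iterative methods. They study another setting between the two ends, where the intruder overhears control decisions. High-order opacity [7] nests the knowledge of different observers, and does not iterate assumptions about strategies.

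Conditions (R1)–(R3) can be read as a pushdown game with the history as its stack. Carayol and Hague [6] showed that optimal plays of pushdown reachability games can be doubly exponentially long, and the recursive doubling of Lemma 12 is in the same spirit. Counting through the subsets of an automaton's states is a known device, used for instance in [19]. Finite depth is a boundedness question, and general decidability results exist for such questions on trees [3] and for alternating two-way distance automata [2]. We do not use them. Lemma 9 follows Bojańczyk [4], and the sharp bound comes from combining it with Lemmas 7 and 8.

## 6 Discussion on complexity

The doubly exponential depth does not raise the complexity of the three problems of Theorem 5 above that of level 0. It does rule out computing level after level as an efficient method, even when that computation terminates. The operator $\ker$ performs the doubly exponential part in a single step, and only exponentially many accelerated levels then matter.

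Two observations are necessary in Theorem 3. In a blindfold game, either all strategies of Gerald are winning or none is [15], so the depth is at most 1. One observable bit per round thus takes the largest finite depth from 1 to $2^{\Theta(2^n)}$.

The memory needed is not monotone in the strength of the intruder. When Gerald wins, memory $2^n$ suffices at level 0 [15] and in the limit, because a single set of positions describes what Robert believes. In between, he must know how many more levels each alternative will survive. Our lower bound concerns a doubly exponential level, as it must, since memory $(k+3)^n$ suffices at level $k$. It does not address the lower bound at level 0 raised in [15].

## 7 Conclusion and perspectives

We have measured how far an intruder can go by repeatedly assuming that the defender plays to win. In a finite game with one intruder, this reasoning either settles within $2^{O(2^n)}$ levels or never does. The bound is tight up to a constant factor in the exponent, and telling the two cases apart is EXPTIME-complete. The intermediate levels can require doubly exponential memory, and what they disclose is undecidable.

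Three questions remain open. The first is the exact growth of the depth over a fixed set of actions. The second is the gap between $2^{\Omega(2^n)}$ and $2^{n2^n}$ for the memory. The third is the case of several intruders with incomparable observations, where the information sets no longer form a chain over a single history.
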